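\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,enumerate,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nc}{\newcommand}
\nc{\tr}{\operatorname{Tr}}
\nc{\ket}[1]{|#1\rangle}
\nc{\bra}[1]{\langle#1|}
\nc{\proj}[1]{|#1\rangle\!\langle#1|}
\nc{\1}{\mathbbm{1}}
\nc{\supp}{\operatorname{supp}}
\nc{\ox}{\otimes}
\nc{\Ex}{\mathbb{E}}
\nc{\cD}{\mathcal{D}} \nc{\cH}{\mathcal{H}} \nc{\cK}{\mathcal{K}}
\nc{\cL}{\mathcal{L}} \nc{\cM}{\mathcal{M}} \nc{\cN}{\mathcal{N}}
\nc{\cT}{\mathcal{T}}
\nc{\tN}{\widetilde{\mathcal{N}}}
\nc{\Ps}{P^{\rm sim}}
\nc{\Pp}{P^{\rm sim}_{+}}
\nc{\Es}{E^{\rm sim}}

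\begin{document}
\title{Quantum Channel Simulation with Bounded Entanglement:
a Second Threshold and the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given unlimited entanglement, $n$ uses of a finite-dimensional quantum channel $\cN$ can be simulated with exponentially small error at every classical communication rate $r$ above its mutual information $I(\cN)$. We ask how many entangled qubits this takes. The answer changes at a second single-letter threshold $J(\cN)\geq I(\cN)$, in which the two terms of $H(B)+H(B|E)$ are evaluated on two inputs that give the environment the same state. Above $J(\cN)$, linearly many EPR pairs give exponentially small error. Below it, exponentially many qubits are necessary, whatever state they are in. More precisely, for $I(\cN)<r<J(\cN)$ and $n\ll m=2^{o(n)}$, the optimal purified distance with $m$ shared qubits is asymptotic to $\frac{\pi}{2}(J(\cN)-r)\frac nm$. With $2^{n\kappa}$ qubits, at rates below both $J(\cN)$ and the critical rate, the error exponent is the minimum of $\kappa$ and the exponent of Li and Yao. We also prove that $J(\cN)$ is the communication cost of simulating $\cN$ on arbitrary inputs when only EPR pairs are shared, and that this task has no strong converse when $J(\cN)>I(\cN)$. If some capacity-achieving input has full rank, the two thresholds differ exactly when its logarithm lies outside the Kraus span of the channel.
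\end{abstract}

\begin{IEEEkeywords}
quantum channel simulation, reliability function, entanglement spread, embezzlement, purified distance
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}
Two resources go into the simulation of a noisy quantum channel: noiseless communication and shared entanglement. The Quantum Reverse Shannon Theorem~\cite{BDHSW,BCR} counts the first and grants the second for free. For a channel $\cN_{A\to B}$ with environment $E$, it identifies the least rate of classical communication as the entanglement-assisted capacity~\cite{BSST},
\[
I(\cN)=\max_{\rho}\big\{H(B)_\rho+H(B|E)_\rho\big\},
\]
where the subscript indicates the input state.

Li and Yao~\cite{LiYao} determined how quickly the error vanishes at a rate $r>I(\cN)$. In purified distance they achieved the exponent
\begin{equation}\label{eq:El}
E_l(r):=\frac12\max_{0\leq s\leq1}\big\{s\big(r-I_{1+s}(\cN)\big)\big\},
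\end{equation}
where $I_\alpha(\cN)$ is the channel's sandwiched R\'enyi information, and they proved it optimal up to a critical rate. Later work has supplied tighter one-shot bounds~\cite{CJT}, the strong converse exponent~\cite{LLL}, and second-order asymptotics~\cite{second}. These results place no limit on the shared state. The protocol of~\cite{LiYao} rests on convex splitting~\cite{ADJ}, and the number of entangled \emph{qubits} that it uses is exponential in the blocklength.

It is known that the kind of entanglement matters. Different inputs call for different numbers of EPR pairs (ebits), and the number consumed must not be revealed when these inputs occur in superposition. This is the problem of entanglement spread~\cite{HaydenWinter,Harrow}. Bennett, Devetak, Harrow, Shor and Winter~\cite{BDHSW} found the cost of ebit-assisted \emph{feedback} simulation, in which the sender has to retain $E$. It is $\max_\rho H(B)_\rho+\max_\sigma H(B|E)_\sigma$. For ordinary simulation they showed that ebits suffice at rate $I(\cN)$ if the state of $E$ determines the output entropy, and that they do not suffice for their ``clueless Eve'' channel. To our knowledge, the ebit-assisted cost of ordinary simulation has not been determined for general channels. Spread can be supplied by an embezzling state~\cite{vDH}, whose error falls only as an inverse power of its number of qubits.

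In this paper we ask whether exponentially reliable simulation really needs exponentially many entangled qubits. The answer is governed by the quantity
\begin{equation}\label{eq:J}
J(\cN):=\max\big\{H(B)_\rho+H(B|E)_\sigma\ :\ \cN^c(\rho)=\cN^c(\sigma)\big\},
\end{equation}
where $\cN^c$ is the complementary channel. For $r>J(\cN)$, we obtain exponentially small error from $O(n)$ ebits. For $r<J(\cN)$, no number of ebits makes the error vanish, so $J(\cN)$ is the ebit-assisted cost. For $I(\cN)<r<J(\cN)$, the optimal error with an arbitrary shared state of $m$ qubits per party is
\[
\big(1+o(1)\big)\,\frac{\pi}{2}\,\big(J(\cN)-r\big)\,\frac nm
\qquad\text{when } n\ll m=2^{o(n)}.
\]
The lower bound remains valid for exponentially large $m$. We deduce that, below $J(\cN)$ and the critical rate, the reliability function with $2^{n\kappa}$ qubits equals $\min\{\kappa,E_l(r)\}$. In this range, the exponent of Li and Yao is therefore also the growth rate of the number of qubits needed to attain it. The gap $J(\cN)>I(\cN)$ occurs for a channel as simple as an unsharp measurement of a spin-$1$ particle.

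\emph{Relation to earlier methods.} Our protocol splits the output into flat blocks and equalizes them with an embezzling state, following~\cite{BDHSW,BCR,AnshuJain}. The catalyst is a superposition of different numbers of ebits as in~\cite{LTW}, weighted by the sine profile of optimal phase estimation~\cite{BDM}. We use the minimax argument of~\cite{CJT} to handle all inputs at once. The new step is to let the number of ebits depend on the measured value of one additive observable of the environment, the Lagrange multiplier of the constraint in Eq.~\eqref{eq:J}. Lower bounds of order $1/m$ for embezzlement itself go back to~\cite{vDH}. A simulation, however, need not return its shared state, and it may divide the environment between the parties in any way. Our converse deals with this through the Nussbaum--Szko{\l}a distribution~\cite{NS} and an argument of Cram\'er--Rao type. The constant $\pi$ has the same origin as in the Heisenberg limit of metrology~\cite{GDWB}.

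Section~\ref{sec:notation} sets up the problem, and Section~\ref{sec:tools} describes two tools. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:achievability} and~\ref{sec:converse} contain the achievability and converse proofs, and Section~\ref{sec:discussion} lists what remains open.

\section{Notation and Definitions}
\label{sec:notation}
\subsection{Basic Notation}
All systems held by the parties are finite dimensional, and $\log$ has base $2$. We write $|A|$ for the dimension of $A$, $\tau_A:=\1_A/|A|$ for its maximally mixed state, $\|\cdot\|_p$ for the Schatten norms, and $x_+:=\max\{x,0\}$. The fidelity and the purified distance are $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$ and $P:=\sqrt{1-F^2}$. For channels,
\[
P(\cM,\cN):=\max_{\varphi_{RA}}P\big(\cM(\varphi_{RA}),\cN(\varphi_{RA})\big).
\]
Here $\varphi_{RA}$ is pure, and enlarging $R$ beyond $R\cong A$ does not change the maximum.

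We fix a Stinespring isometry $V:\cH_A\to\cH_B\ox\cH_E$ of $\cN$ and set $\cN^c(\rho):=\tr_BV\rho V^*$.

\subsection{Quantum Entropies}
For an input state $\rho$, the entropies $H(B)_\rho$, $H(E)_\rho$ and $H(B|E)_\rho=H(\rho)-H(E)_\rho$ refer to $V\rho V^*$. Both $H(B)_\rho$ and $H(B|E)_\rho$ are concave in $\rho$. Hence Eq.~\eqref{eq:J} is a concave maximization under linear constraints. Taking $\rho=\sigma$ shows that $J(\cN)\geq I(\cN)$.

The parameters $s\in(0,1]$, $\alpha=1+s$ and $u=s/\alpha$ are always related in this way. The sandwiched R\'enyi divergence~\cite{MDSFT,WWY} and the channel's sandwiched R\'enyi information are
\[
D_\alpha(\rho\|\sigma):=\frac1u\log\big\|\sigma^{-u/2}\rho\,\sigma^{-u/2}\big\|_\alpha,
\qquad
I_\alpha(\cN):=\max_{\varphi_{RA}}\min_{\beta_B}D_\alpha\big(\cN(\varphi_{RA})\|\varphi_R\ox\beta_B\big),
\]
with $D_\alpha=\infty$ unless $\supp\rho\subseteq\supp\sigma$. Given a state $\varphi$ with marginal $\varphi_R$, and a completely positive map $\cT$, we put
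\[
\|Y\|_\varphi:=\big\|\varphi_R^{-u/2}\,Y\varphi_R^{-u/2}\big\|_\alpha,
\qquad
\nu_\alpha(\cT):=\max_{\varphi_{RA}\text{ pure}}\|\cT(\varphi_{RA})\|_\varphi,
\]
where inverses are taken on the support. Note that $0\leq Y\leq Y'$ implies $\|Y\|_\varphi\leq\|Y'\|_\varphi$. The quantity $\nu_\alpha$ is the completely bounded $1\to\alpha$ norm. We use three known facts, from~\cite{DJKR}, \cite{GuptaWilde} and~\cite{CMW}, respectively:
\begin{align}
\nu_\alpha(\cT^{\ox n})&=\nu_\alpha(\cT)^n,\label{eq:mult}\\
2^{uI_\alpha(\cN)}&=\inf_{\beta}\ \nu_\alpha\big(\beta^{-u/2}\cN(\cdot)\beta^{-u/2}\big),\label{eq:radius}\\
\lim_{\alpha\downarrow1}I_\alpha(\cN)&=I(\cN).\label{eq:limit}
\end{align}
In Eq.~\eqref{eq:radius}, $\beta$ ranges over the positive definite states on $B$.

\subsection{Simulation with Bounded Entanglement}
\begin{definition}[\emph{simulation}]
A simulation with $c$ bits consists of a state on $K'K$ shared by Alice ($K'$) and Bob ($K$), a measurement $\{\Lambda_x\}$ on $AK'$ with at most $2^c$ outcomes, and channels $\cD_x$ from $K$ to $B$. Alice sends her outcome $x$, and Bob applies $\cD_x$. The error is $P(\cM,\cN)$, where $\cM_{A\to B}$ is the resulting channel.
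\end{definition}

We may assume that the shared state is pure, by handing a purification to Alice.

\begin{definition}[\emph{performance functions}]
$\Ps(\cN,c,m)$ is the infimum of the error over simulations with $c$ bits and $|K|\leq2^m$. The quantity $\Pp(\cN,c,m)$ is defined in the same way, except that a maximally entangled state of any dimension may be shared in addition.
\end{definition}

Thus $\Pp\leq\Ps$, and $\Pp(\cN,c,0)$ is the optimal error with unlimited ebits and no other entanglement. Since ebits can be measured, $\Pp$ also allows free shared randomness.

\begin{definition}[\emph{reliability function}]
For $r\geq0$ and $\kappa>0$,
\[
\Es(\cN,r,\kappa):=\liminf_{n\to\infty}\frac{-1}{n}\log\Ps\big(\cN^{\ox n},nr,2^{n\kappa}\big).
\]
\end{definition}

We stress that $2^{n\kappa}$ counts qubits. The converse of~\cite{LiYao} holds for unlimited entanglement, so it gives
\begin{equation}\label{eq:Eu}
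\Es(\cN,r,\kappa)\leq E_u(r):=\frac12\sup_{s\geq0}\big\{s\big(r-I_{1+s}(\cN)\big)\big\},
\end{equation}
where $I_{1+s}$ is defined by the same formula for $s>1$. It is also shown there that $E_u(r)=E_l(r)$ for $r\leq R_{\rm critical}:=\frac{\mathrm d}{\mathrm ds}sI_{1+s}(\cN)\big|_{s=1}$.

\section{Covering and Flat Blocks}
\label{sec:tools}
The first tool takes the place of convex splitting and needs no extra copies of any state. It combines small-bias sets of Pauli operators~\cite{AmbainisSmith} with the interpolation method of~\cite{ChengGao,CDG}; see~\cite{AnshuJain} for a related construction. The proof is in the Appendix.

\begin{lemma}\label{lem:covering}
Let $C$ consist of $t$ qubits and let $L\geq1$ be an integer. There are Pauli operators $S_1,\ldots,S_L$ on $C$ such that, for every state $\theta_{RC}$ and every $s\in(0,1]$,
\[
P^2\Big(\frac1L\sum_{j=1}^LS_j\theta_{RC}S_j^*,\ \theta_R\ox\tau_C\Big)
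\leq2\Big(\frac{4t+2}{L}\Big)^s\big(2^{ut}\|\theta_{RC}\|_\theta\big)^\alpha.
\]
\end{lemma}

The second tool is the Schur--Weyl decomposition of $\cH_B^{\ox n}$; see, e.g.,~\cite{BDHSW}. Let $\Pi_\lambda$ be the projector onto the isotypic subspace with Young diagram $\lambda$. Set $d_\lambda:=\tr\Pi_\lambda$ and $v:=(n+1)^{|B|^2}$. There are at most $v$ diagrams, and each irreducible representation of the symmetric group occurs at most $v$ times. For a state $\beta$ on $B$, the operator $\beta^{\ox n}$ commutes with $\Pi_\lambda$, and each of its eigenvalues on that block has multiplicity at least $d_\lambda/v$. Therefore
\begin{equation}\label{eq:flat}
\beta^{\ox n}\,\Pi_\lambda\leq\frac{v}{d_\lambda}\Pi_\lambda.
\end{equation}

\begin{lemma}\label{lem:block}
For every pure state $\varphi_{RA^n}$ and every $\lambda$,
\[
d_\lambda^u\,\big\|\Pi_\lambda\cN^{\ox n}(\varphi)\Pi_\lambda\big\|_\varphi\leq v^u\,2^{unI_\alpha(\cN)}.
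\]
\end{lemma}
\begin{IEEEproof}
Let $\beta>0$ and $Y=(\beta^{\ox n})^{-u/2}\cN^{\ox n}(\varphi)(\beta^{\ox n})^{-u/2}$. H\"older's inequality and Eq.~\eqref{eq:flat} bound the left side by $v^u\|Y\|_\varphi$. Apply Eq.~\eqref{eq:mult}, and then optimize over $\beta$ using Eq.~\eqref{eq:radius}.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}
Throughout, $\cN_{A\to B}$ is an arbitrary channel between finite-dimensional systems. We begin with a finite-blocklength bound in which the two resources contribute separate terms.

\begin{theorem}\label{thm:finite}
Let $t=\lceil n\log|B|\rceil$ and $v=(n+1)^{|B|^2}$. For $r\geq0$, $s\in(0,1]$ and every integer $m\geq2t+2$,
\[
\Ps(\cN^{\ox n},nr,m)\leq\frac{\pi t}{m-2t}+\sqrt{32(4t+2)v^5}\ 2^{-\frac{ns}{2}(r-I_{1+s}(\cN))}.
\]
\end{theorem}

The next theorem shows that a term of order $n/m$ is unavoidable below $J(\cN)$. It also gives the exact coefficient for subexponential $m$.

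\begin{theorem}\label{thm:law}
Let $(m_n)$ be a sequence with $m_n/n\to\infty$.
\begin{enumerate}[(a)]
\item If $0\leq r<J(\cN)$, then
\[
\liminf_{n\to\infty}\frac{m_n}{n}\,\Pp(\cN^{\ox n},nr,m_n)\geq\frac\pi2\big(J(\cN)-r\big).
\]
\item If $r>I(\cN)$ and $\log m_n=o(n)$, then
\[
\lim_{n\to\infty}\frac{m_n}{n}\,\Ps(\cN^{\ox n},nr,m_n)=\frac\pi2\big(J(\cN)-r\big)_+,
\]
and the same holds for $\Pp$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:finite} and~\ref{thm:law}(a) lead to the reliability function.

\begin{theorem}\label{thm:reliability}
For $\kappa>0$ and $0\leq r<J(\cN)$,
\[
\min\{\kappa,E_l(r)\}\leq\Es(\cN,r,\kappa)\leq\min\{\kappa,E_u(r)\}.
\]
If moreover $r\leq R_{\rm critical}$ or $\kappa\leq E_l(r)$, then
\[
\Es(\cN,r,\kappa)=\min\Big\{\kappa,\ \frac12\max_{0\leq s\leq1}s\big(r-I_{1+s}(\cN)\big)\Big\}.
\]
\end{theorem}

Above $J(\cN)$, embezzlement is no longer needed for exponential decay. This is part of the following reverse Shannon theorem for ebits.

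\begin{theorem}\label{thm:ebits}
The communication cost of simulating $\cN$ on arbitrary inputs with unlimited ebits is $J(\cN)$. More precisely:
\begin{enumerate}[(a)]
\item If $r>J(\cN)$, there is $\gamma>0$ such that, for all large $n$, the channel $\cN^{\ox n}$ can be simulated with $nr$ bits, $O(n)$ ebits and error at most $2^{-\gamma n}$.
\item If $0\leq r<J(\cN)$, then $\liminf_n\Pp(\cN^{\ox n},nr,0)\geq1/\sqrt2$.
\item If $\frac12\big(I(\cN)+J(\cN)\big)<r<J(\cN)$, then $\lim_n\Pp(\cN^{\ox n},nr,0)=1/\sqrt2$.
\end{enumerate}
\end{theorem}

Part (c) says that the strong converse fails whenever $J(\cN)>I(\cN)$. There is a simple test for this gap, proved in the Appendix.

\begin{proposition}\label{prop:criterion}
Let $\{N_i\}$ be Kraus operators of $\cN$, and suppose that $I(\cN)$ is attained at a positive definite input $\rho_*$. Then
\[
J(\cN)>I(\cN)\quad\Longleftrightarrow\quad\log\rho_*\notin\operatorname{span}\{N_i^*N_j\}_{i,j}.
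\]
\end{proposition}

The right side is the ``Hamiltonian not in Kraus span'' condition, which decides whether Heisenberg scaling is attainable in channel estimation~\cite{ZhouJiang}. Here the Hamiltonian is $-\log\rho_*$. Example~\ref{ex:gap} in the Appendix evaluates both thresholds for two kinds of channel. It shows that $J(\cN)/I(\cN)$ is unbounded, and that there are channels with $I(\cN)<\min\{J(\cN),R_{\rm critical}\}$.

\section{Achievability Bounds}
\label{sec:achievability}
All achievability statements come from one construction, given in Section~\ref{subsec:oneshot}. Its free parameters are the numbers of ebits spent on the branches of the output. We choose them in the two subsections that follow it.

\subsection{A One-Shot Protocol}
\label{subsec:oneshot}
Let $\{Q_k\}_{k\in\cK}$ and $\{\Pi_\lambda\}_{\lambda\in\cL}$ be any projective measurements on $E$ and $B$, with nonzero elements. Let $t$ and $e_{k\lambda}$ be integers with
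\[
\tr\Pi_\lambda\leq2^{e_{k\lambda}}\leq2^t.
\]
For an integer $\mu\geq2$, define $f:\mathbb Z\to\mathbb R$ by $f(x)=\sqrt{2/\mu}\,\sin(\pi x/\mu)$ for $0<x<\mu$, and $f(x)=0$ otherwise. The unit vectors $\ket{f_e}:=\sum_xf(x+e)\ket x$ satisfy $\langle f_e|f_{e+1}\rangle=\cos(\pi/\mu)$. By the triangle inequality,
\begin{equation}\label{eq:shift}
\big\|\ket{f_e}-\ket{f_{e'}}\big\|\leq\frac\pi\mu|e-e'|.
\end{equation}
Let $\tN_{A\to B}$ be the channel with Stinespring isometry
\[
\widetilde V:=\sum_{k,\lambda}(\Pi_\lambda\ox Q_k)V\ox\ket{f_{e_{k\lambda}}}.
\]
Its environment receives a blurred record of $e_{k\lambda}$. The part of this record that depends only on $k$ does no harm.

\begin{lemma}\label{lem:dephasing}
For any integers $(e_k)_{k\in\cK}$,
\[
P(\tN,\cN)\leq\frac\pi\mu\max_\rho\big(\Ex_\rho(e_{k\lambda}-e_k)^2\big)^{1/2},
\]
where $\Ex_\rho$ refers to the distribution $\Pr_\rho(k,\lambda):=\tr[(\Pi_\lambda\ox Q_k)V\rho V^*]$.
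\end{lemma}
\begin{IEEEproof}
For any unit vectors $\ket{g_k}$, the map
\begin{equation}\label{eq:dilation}
V':=\sum_kQ_kV\ox\ket{g_k}
\end{equation}
is a Stinespring isometry of $\cN$. Take $g_k=f_{e_k}$. The branches $(k,\lambda)$ are orthogonal, so for a purification $\varphi$ of $\rho$ we have
\[
\|(\widetilde V-V')\ket\varphi\|^2=\Ex_\rho\big\|\ket{f_{e_{k\lambda}}}-\ket{f_{e_k}}\big\|^2.
\]
The purified distance of two unit vectors is at most their Euclidean distance, and it decreases under partial trace. Now use Eq.~\eqref{eq:shift}.
\end{IEEEproof}

For a pure input $\varphi_{RA}$, write $\psi^k:=\tr_E[Q_kV\varphi V^*Q_k]$ and $\psi^{k\lambda}:=\Pi_\lambda\psi^k\Pi_\lambda$.

\begin{proposition}\label{prop:oneshot}
Let $g=\lceil\log|\cL|\rceil$ and let $L\geq1$ be an integer. There is a simulation $\cM$ with $4^gL|\cK|$ messages, using $t+g$ ebits and one further state with at most $\mu$ qubits on each side, such that for every $s\in(0,1]$,
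\begin{equation}\label{eq:oneshot}
P^2(\cM,\tN)\leq2\Big(\frac{4t+2}{L}\Big)^s\sup_\varphi\Big(\sum_{k,\lambda}2^{ue_{k\lambda}}\|\psi^{k\lambda}\|_\varphi\Big)^\alpha.
\end{equation}
For $\mu=2$ the further state is one ebit.
\end{proposition}

\begin{IEEEproof}
We first fix the shared state and Bob's operations. We then find Alice's measurement for a given input, and finally remove its dependence on the input.

\emph{The shared state.} Let $Z$ be a system with space $\bigoplus_{x=0}^{\mu+t}(\mathbb C^2)^{\ox x}$. For $0\leq\ell\leq t$ consider the states
\[
\chi_\ell:=\bigoplus_xf(x-\ell)^2\,2^{-x}\1_{2^x}.
\]
Splitting off the last $\ell$ qubits of each summand is a unitary map from $\supp\chi_\ell$ to $\supp\chi_0\ox(\mathbb C^2)^{\ox\ell}$. It takes $\chi_\ell$ to $\chi_0\ox2^{-\ell}\1$. We put $\ell_{k\lambda}:=t-e_{k\lambda}$, so that
\begin{equation}\label{eq:overlap}
\tr\sqrt{\chi_{\ell_{k\lambda}}}\sqrt{\chi_{\ell_{k\lambda'}}}=\langle f_{e_{k\lambda}}|f_{e_{k\lambda'}}\rangle.
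\end{equation}
Bob's share is $K=C_0CZ_0$, where $C_0$ has $g$ qubits, $C$ has $t$ qubits, and $\cH_{Z_0}=\supp\chi_0$ has dimension less than $2^\mu$. The shared state is a purification of
\[
\omega_K:=\tau_{C_0}\ox\tau_C\ox\chi_0.
\]
For $\mu=2$, the state $\chi_0$ is a maximally mixed qubit.

\emph{Bob's operations.} For each $k$ define an isometry
\[
T_k:\ \bigoplus_\lambda\Pi_\lambda\cH_B\ox\supp\chi_{\ell_{k\lambda}}\ \longrightarrow\ \cH_K.
\]
On the summand $\lambda$, it writes $\lambda$ into $C_0$ and embeds $\Pi_\lambda\cH_B$ into the first $e_{k\lambda}$ qubits of $C$ by a fixed isometry $\iota_{k\lambda}$. It also splits $\ell_{k\lambda}$ qubits off $Z$ to fill the rest of $C$, which leaves $Z_0$.

Let $\{S'_z\}$ be all $4^g$ Pauli operators on $C_0$, and let $\{S_j\}$ be given by Lemma~\ref{lem:covering}. A message is a triple $x=(k,z,j)$, and we set $T_x:=(S'_z\ox S_j)T_k$. The channel $\cD_x$ inverts $T_x$ on its range and discards $Z$. It is extended to the orthogonal complement in any fixed way.

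\emph{Alice's measurement for a given input.} Fix $\varphi_{RA}$, and define
\[
O_k:=\sum_\lambda\Pi_\lambda\ox\sqrt{\chi_{\ell_{k\lambda}}},\qquad
\Gamma^k_{RBZ}:=O_k(\psi^k\ox\1_Z)O_k,\qquad
\Xi^x_{RK}:=\frac{1}{4^gL}T_x\Gamma^kT_x^*.
\]
By Eq.~\eqref{eq:overlap},
\begin{equation}\label{eq:decode}
\sum_x\cD_x(\Xi^x)=\sum_k\tr_Z\Gamma^k=\tN(\varphi).
\end{equation}
Averaging over $z$ traces out $C_0$ and replaces it by $\tau_{C_0}$, which removes the terms with $\lambda\neq\lambda'$. Hence
\[
\sum_x\Xi^x=\tau_{C_0}\ox\frac1L\sum_jS_j\theta_{RC}S_j^*\ox\chi_0,
\qquad
\theta_{RC}:=\sum_{k,\lambda}\iota_{k\lambda}\psi^{k\lambda}\iota_{k\lambda}^*\ox2^{-\ell_{k\lambda}}\1.
\]
Here $\theta_R=\varphi_R$. The maximally mixed state of $\ell$ qubits has $\alpha$-norm $2^{-u\ell}$, so
\[
2^{ut}\|\theta\|_\varphi\leq\sum_{k,\lambda}2^{ue_{k\lambda}}\|\psi^{k\lambda}\|_\varphi.
\]
Let $\epsilon^2$ be the infimum over $s$ of the right side of Eq.~\eqref{eq:oneshot}. Lemma~\ref{lem:covering} gives $P(\sum_x\Xi^x,\varphi_R\ox\omega_K)\leq\epsilon$.

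By Uhlmann's theorem, $\varphi_R\ox\omega_K$ has an extension to $RXK$ within distance $\epsilon$ of $\sum_x\proj x_X\ox\Xi^x$. Dephasing $X$ preserves both properties, so the extension can be taken classical on $X$. Alice's system $AK'$ purifies $\varphi_R\ox\omega_K$. She can therefore produce this extension by a measurement with outcome $x$. By Eq.~\eqref{eq:decode}, the output is then within $\epsilon$ of $\tN(\varphi)$.

\emph{One measurement for all inputs.} Neither the shared state nor $\{\cD_x\}$ depends on $\varphi$. Alice's measurements $\Lambda$ form a compact convex set, and the simulated channel $\cM_\Lambda$ is affine in $\Lambda$. The continuous function $F(\cM_\Lambda(\varphi),\tN(\varphi))$ is concave in $\Lambda$, and it is convex in the marginal $\varphi_A$~\cite[Lemma~1]{CJT}. Sion's minimax theorem~\cite{Sion} yields a single $\Lambda$ with $P(\cM_\Lambda,\tN)\leq\epsilon$.
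\end{IEEEproof}

\subsection{The Finite-Blocklength Bound}
From now on the construction is applied to $\cN^{\ox n}$, and $\{\Pi_\lambda\}$ are the Schur--Weyl projectors.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Take the trivial measurement on $E^n$, and choose
\[
e_\lambda=\lceil\log d_\lambda\rceil,\qquad\mu=m-2t,\qquad L=\lfloor2^{nr}/4^g\rfloor.
\]
We have $g\leq t$ and $4^g\leq4v^2$, so both budgets are respected. If $L=0$, the claimed bound exceeds $1$. Otherwise $L\geq2^{nr}/(8v^2)$, and Proposition~\ref{prop:oneshot} with Lemma~\ref{lem:block} gives
\[
P^2(\cM,\tN)\leq2\big(8v^2(4t+2)2^{-nr}\big)^s\big(v(2v)^u2^{unI_\alpha(\cN)}\big)^\alpha
\leq32(4t+2)v^5\,2^{-ns(r-I_\alpha(\cN))}.
\]
Lemma~\ref{lem:dephasing} with $e_k=0$ gives $P(\tN,\cN^{\ox n})\leq\pi t/\mu$. The triangle inequality completes the proof.
\end{IEEEproof}

\subsection{Measuring the Environment}
Informally, a branch can be simulated with $ne$ ebits when $H(B)\leq e\leq r-H(B|E)$. We want a choice of $e$ that can be read from the environment. Duality provides an observable for this purpose.

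\begin{lemma}\label{lem:dual}
For $r\geq0$ and $\delta>0$, there are a Hermitian operator $G$ on $E$ and a state $\beta>0$ on $B$ such that, for every input $\rho$,
\begin{align}
H(B|E)_\rho+\tr G\cN^c(\rho)&\leq r-\delta,\label{eq:dual1}\\
-\tr\cN(\rho)\log\beta-\tr G\cN^c(\rho)&\leq J(\cN)-r+2\delta.\label{eq:dual2}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have
\[
J(\cN)=\max_{\rho,\sigma}\inf_{\beta>0,\,G}\Big\{\big[-\tr\cN(\rho)\log\beta-\tr G\cN^c(\rho)\big]+\big[H(B|E)_\sigma+\tr G\cN^c(\sigma)\big]\Big\}.
\]
The expression is continuous, concave in $(\rho,\sigma)$ on a compact convex set, and convex in $(\beta,G)$. By Sion's theorem there is a pair $(\beta,G)$ for which the maxima of the two brackets sum to at most $J(\cN)+\delta$. Add a multiple of the identity to $G$ so that the second maximum equals $r-\delta$.
\end{IEEEproof}

Fix $r$, $\delta$, $G$ and $\beta$ as in the lemma, and put
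\[
\Delta:=J(\cN)-r+3\delta.
\]
Let $Q_k$ be the spectral projector of $G_1+\cdots+G_n$ on $E^n$ for the eigenvalue $k$. There are at most $(n+1)^{|E|}$ eigenvalues, and $|k|=O(n)$.

\begin{lemma}\label{lem:tail}
There is $\gamma>0$ such that, for large $n$ and every state $\rho$ on $A^n$,
\[
\Pr\nolimits_\rho\{\log d_\lambda>k+n\Delta\}\leq2^{-\gamma n}.
\]
\end{lemma}
\begin{IEEEproof}
For $y>0$, Eq.~\eqref{eq:flat} and commutativity give $\sum_\lambda d_\lambda^y\Pi_\lambda\leq v^y(\beta^{-y})^{\ox n}$. Hence
\[
\Ex_\rho2^{y(\log d_\lambda-k)}\leq v^y\big\|V^*(\beta^{-y}\ox2^{-yG})V\big\|_\infty^n.
\]
The operator inside the norm is $\1+y(\ln2)V^*(-\log\beta\ox\1-\1\ox G)V+O(y^2)$. By Eq.~\eqref{eq:dual2} its norm is at most $2^{y(\Delta-\delta)+O(y^2)}$. Fix a small $y$ and apply Markov's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:error}
Let $b\geq0$ satisfy $I(\cN)+b<r$, and suppose that
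\[
\log d_\lambda\leq e_{k\lambda}\leq\max\{k,\ \log d_\lambda+nb\}+1\qquad\text{for all }k,\lambda.
\]
Then, for large $n$, Proposition~\ref{prop:oneshot} gives a simulation with $nr$ bits, $t+g=O(n)$, and $P(\cM,\tN)\leq2^{-\gamma n}$. The constants, including $\gamma>0$, do not depend on $\mu$.
\end{lemma}
\begin{IEEEproof}
Define the completely positive map $\cT_u(\cdot):=\tr_E[2^{uG/2}V(\cdot)V^*2^{uG/2}]$. We first show that
\begin{equation}\label{eq:tilt}
\nu_\alpha(\cT_u)\leq2^{u(r-\delta/2)}\qquad\text{for all sufficiently small }s>0.
\end{equation}
Let $\varphi$ be the canonical purification of a state $\rho$ on $A$. The operator $Y_u:=\varphi_R^{-u/2}\cT_u(\varphi)\varphi_R^{-u/2}$ is the $RB$ marginal of the vector $\sum_i\ket i_R\ox2^{uG/2}V\rho^{(1-u)/2}\ket i_A$. Uniformly in $\rho$, it converges to $\cN(\varphi)$ as $u\to0$, and
\[
\tr Y_u=\tr\big[2^{uG}\cN^c(\rho^{1-u})\big]=1+u(\ln2)\big(H(\rho)+\tr G\cN^c(\rho)\big)+O(u^2).
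\]
The remainder is uniform because $x^{1-u}\ln^2x$ is bounded for $x\in(0,1]$ and $u\leq\frac12$. Moreover,
\[
\frac1u\log\|Y_u\|_\alpha=\frac1u\log\tr Y_u-H_\alpha(Y_u/\tr Y_u),
\]
where the R\'enyi entropy $H_\alpha$ converges to $H$ uniformly on states, by Dini's theorem. Since $H(\cN(\varphi))=H(E)_\rho$, the right side converges uniformly to the left side of Eq.~\eqref{eq:dual1}. This proves Eq.~\eqref{eq:tilt}.

By Eq.~\eqref{eq:limit}, we can fix $s$ such that Eq.~\eqref{eq:tilt} holds and
\[
r':=\max\{r-\delta/2,\ I_\alpha(\cN)+b\}<r.
\]
Now let $\varphi_{RA^n}$ be any pure state. From $\sum_k2^{uk}\psi^k=\cT_u^{\ox n}(\varphi)$ and Eq.~\eqref{eq:mult},
\[
2^{uk}\|\psi^{k\lambda}\|_\varphi\leq2^{uk}\|\psi^k\|_\varphi\leq\nu_\alpha(\cT_u)^n\leq2^{unr'}.
\]
From $\psi^k\leq\cN^{\ox n}(\varphi)$ and Lemma~\ref{lem:block},
\[
2^{unb}d_\lambda^u\|\psi^{k\lambda}\|_\varphi\leq v^u2^{unr'}.
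\]
Each of the polynomially many terms in Eq.~\eqref{eq:oneshot} is therefore at most $(2v)^u2^{unr'}$. Take $t=\max e_{k\lambda}=O(n)$ and $L=\lfloor2^{nr}/(4^g|\cK|)\rfloor$. Then $P^2(\cM,\tN)\leq\operatorname{poly}(n)\,2^{-ns(r-r')}$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ebits}(a)]
Choose $\delta$ with $\Delta<0$. Take $\mu=2$, so that only ebits are shared, and set
\begin{equation}\label{eq:choice}
e_{k\lambda}=\big\lceil\max\{k,\log d_\lambda\}\big\rceil
\end{equation}
and $e_k=\lceil k\rceil$. By Lemma~\ref{lem:tail}, $e_{k\lambda}=e_k$ except with exponentially small probability, and the difference is always $O(n)$. Lemma~\ref{lem:dephasing} shows that $P(\tN,\cN^{\ox n})$ is exponentially small. So is $P(\cM,\tN)$, by Lemma~\ref{lem:error} with $b=0$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:law}(b)]
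For $r>J(\cN)$ it follows from Theorem~\ref{thm:ebits}(a). Let $I(\cN)<r\leq J(\cN)$, so that $\Delta>0$. Use Eq.~\eqref{eq:choice} with $e_k=\lceil k+n\Delta/2\rceil$ and $\mu=\lfloor m_n\rfloor-t-g=(1-o(1))m_n$. Outside the event of Lemma~\ref{lem:tail} we have $|e_{k\lambda}-e_k|\leq n\Delta/2+1$, and the difference is always $O(n)$. Lemmas~\ref{lem:dephasing} and~\ref{lem:error} give
\[
\Ps(\cN^{\ox n},nr,m_n)\leq\frac\pi\mu\Big(\frac{n\Delta}{2}+O(1)\Big)+2^{-\gamma n}.
\]
Multiply by $m_n/n$, let $n\to\infty$ using $\log m_n=o(n)$, and then let $\delta\to0$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:ebits}(c)]
The assumption on $r$ allows us to choose $\delta$ with $0<\Delta<r-I(\cN)$. Take $\mu=2$ and
\[
e_{k\lambda}=\begin{cases}
\lceil k\rceil,&\log d_\lambda\leq k,\\
\lceil k+n\Delta\rceil,&k<\log d_\lambda\leq k+n\Delta,\\
\lceil\log d_\lambda\rceil,&\text{otherwise}.
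\end{cases}
\]
Lemma~\ref{lem:error} applies with $b=\Delta$, so $P(\cM,\tN)\to0$. For $\mu=2$ the vectors $\ket{f_e}$ are orthonormal. Once $n\Delta\geq1$, we may put $\ket{g_k}=(\ket{f_{\lceil k\rceil}}+\ket{f_{\lceil k+n\Delta\rceil}})/\sqrt2$ in Eq.~\eqref{eq:dilation}. By Lemma~\ref{lem:tail}, the overlap of $V'\ket\varphi$ and $\widetilde V\ket\varphi$ is at least $(1-2^{-\gamma n})/\sqrt2$ for every $\varphi$. Hence $P(\tN,\cN^{\ox n})\leq1/\sqrt2+o(1)$.
\end{IEEEproof}

\section{Converse Bounds}
\label{sec:converse}
Let $r<J(\cN)$, and let $(\rho,\sigma)$ attain the maximum in Eq.~\eqref{eq:J}. We run a simulation on $\rho^{\ox n}$ and on $\sigma^{\ox n}$, and compare the entanglement spectra of the two outcomes. The environment cannot tell these inputs apart, which forces the spectra to be close. The limited communication forces them to be displaced, on a logarithmic scale, by about $n(J(\cN)-r)$.

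\subsection{Two Inputs with the Same Environment}
\label{subsec:setup}
Consider any simulation of $\cN^{\ox n}$ with $nr$ bits and error $\epsilon$. Let $\omega_K$ be Bob's marginal of the shared pure state $\omega_{K'K}$. For $\xi\in\{\rho,\sigma\}$, let $\varphi^\xi_{RA^n}$ be the canonical purification of $\xi^{\ox n}$, and let $\ket{\psi^\xi}:=V^{\ox n}\ket{\varphi^\xi}$. Just before Bob decodes, the state of the reference, the message and Bob's share is
\[
\Phi^\xi_{RXK}=\sum_x\proj x\ox\tr_{A^nK'}\big[\Lambda_x(\varphi^\xi\ox\omega_{K'K})\big].
\]
As in the converse of~\cite{LiYao}, we have
\begin{equation}\label{eq:nosig}
\Phi^\xi_{RK}=\varphi^\xi_R\ox\omega_K,\qquad\Phi^\xi_{RXK}\leq\varphi^\xi_R\ox\1_X\ox\omega_K.
\end{equation}

Let Alice measure coherently and keep a copy of $x$. Let Bob apply a Stinespring isometry $V_\cD$ of his decoder $\cD_{XK\to B^n}$. Denote the final pure state by $\ket{\Psi^\xi}$. Schmidt coefficients will always refer to the cut between Alice and everything else, including $R$. Those of $\Psi^\xi$ are the square roots of the eigenvalues of $\Phi^\xi$.

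The vectors $\psi^\rho$ and $\psi^\sigma$ have the same marginal on $E^n$. So there is a unitary $U$ on $RB^n$ with $U\ket{\psi^\sigma}=\ket{\psi^\rho}$. Add a qubit to the reference and consider the input
\begin{equation}\label{eq:cat}
\tfrac{1}{\sqrt2}\big(\ket0\ket{\varphi^\rho}+\ket1\ket{\varphi^\sigma}\big).
\end{equation}
For $0\leq Q\leq\1$ on $RB^n$, the operator $\frac12(\1+\ket0\!\bra1\ox QU+\ket1\!\bra0\ox U^*Q)$ lies between $0$ and $\1$. As a test, it accepts the ideal and the simulated output with the respective probabilities
\begin{equation}\label{eq:test}
\tfrac12\big(1+\bra{\psi^\rho}Q\ket{\psi^\rho}\big)
\qquad\text{and}\qquad
\tfrac12\big(1+\operatorname{Re}\bra{\Psi^\rho}QU\ket{\Psi^\sigma}\big).
\end{equation}

Let $Z^\xi$ be the random variable that equals $-\log p_i$ with probability $p_i$, where $p_i$ are the nonzero eigenvalues of $\Phi^\xi$, listed with multiplicity.

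\begin{lemma}\label{lem:close}
For every bounded differentiable function $h:\mathbb R\to\mathbb R$ with bounded derivative,
\[
\big|\Ex h(Z^\sigma)-\Ex h(Z^\rho)\big|\leq2\epsilon\Big(\sqrt{\Ex h(Z^\sigma)^2}+\sqrt{\Ex h(Z^\rho)^2}+3\|h'\|_\infty\Big).
\]
\end{lemma}
\begin{IEEEproof}
Take $Q=\1$ in Eq.~\eqref{eq:test}. The ideal output passes with certainty, so the simulated one passes with probability at least $1-\epsilon^2$. This means that $\|\ket{\Psi^\rho}-U\ket{\Psi^\sigma}\|\leq2\epsilon$. The unitary $U$ acts on one side of the cut. By von Neumann's trace inequality, the decreasingly ordered Schmidt coefficients $(a_i)$ of $\Psi^\sigma$ and $(b_i)$ of $\Psi^\rho$ satisfy $\|a-b\|_2\leq2\epsilon$.

Write $h_x:=h(-2\log x)$ for $x>0$, and $h_0:=0$. For $x,y\geq0$,
\[
x^2h_x-y^2h_y=(x-y)(xh_x+yh_y)+xy(h_x-h_y).
\]
For $x,y>0$ we have $|\ln x-\ln y|\leq|x-y|/\sqrt{xy}$. As $2/\ln2<3$, the last term has absolute value at most $3\|h'\|_\infty\sqrt{xy}\,|x-y|$. Sum over the pairs $(a_i,b_i)$ and apply the Cauchy--Schwarz inequality, using $\sum_ia_ib_i\leq1$.
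\end{IEEEproof}

\subsection{Displacement of the Spectra}
Put $\bar r:=r+H(E)_\rho-H(B)_\rho$. Since $H(E)_\rho=H(E)_\sigma$,
\begin{equation}\label{eq:gap}
H(\sigma)-\bar r=J(\cN)-r.
\end{equation}
Fix $\delta>0$. Let $\Pi_{RB}$ project onto the eigenvalues of $\psi^\rho_{RB^n}$ that are at least $2^{-n(H(E)_\rho+\delta)}$. Let $\Pi_B$ project onto the eigenvalues of $\psi^\rho_{B^n}$ that are at most $2^{-n(H(B)_\rho-\delta)}$. Set
\[
Q_0:=\Pi_B\Pi_{RB}\Pi_B,\qquad\widehat Q:=V_\cD^*Q_0V_\cD.
\]
By the law of large numbers, both projectors accept $\psi^\rho$ with probability tending to $1$. Hence
\begin{equation}\label{eq:typical}
\bra{\psi^\rho}Q_0\ket{\psi^\rho}\to1.
\end{equation}
From $\Pi_{RB}\leq2^{n(H(E)_\rho+\delta)}\psi^\rho_{RB^n}$ we get $\tr_RQ_0\leq2^{n(H(E)_\rho-H(B)_\rho+2\delta)}\1$. Since $|X|\leq2^{nr}$,
\begin{equation}\label{eq:size}
\tr\big[(\1_{RX}\ox\omega_K)\widehat Q\big]=\tr\big[\cD(\1_X\ox\omega_K)\tr_RQ_0\big]\leq2^{n(\bar r+2\delta)}.
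\end{equation}

Let $Y$ equal $-\log\omega_j$ with probability $\omega_j$, where $\omega_j$ are the nonzero eigenvalues of $\omega_K$. The estimates in the next lemma do not depend on $|K|$. This is what allows exponentially many qubits.

\begin{lemma}\label{lem:displace}
For each $\xi\in\{\rho,\sigma\}$ there is a coupling of $Z^\xi$ and $Y$ such that, along any sequence of simulations with $\epsilon\to0$, the differences $W^\xi:=Z^\xi-Y$ satisfy
\[
\Ex|W^\xi|=O(n),\qquad\Ex\big(nH(\sigma)-W^\sigma\big)_+=o(n),\qquad\Ex\big(W^\rho-n\bar r\big)_+=o(n).
\]
\end{lemma}
\begin{IEEEproof}
Write $\Phi^\xi=\sum_ip_i\proj{\phi_i}$ with $p_i>0$. Let $\ket{l,x,j}$ be a product eigenbasis of $\varphi^\xi_R\ox\1_X\ox\omega_K$, with eigenvalues $q_l\omega_j$. Consider the Nussbaum--Szko{\l}a distribution
\[
\Pr(i,l,x,j):=p_i\,|\langle\phi_i|l,x,j\rangle|^2.
\]
Its marginals are $\Pr(i)=p_i$ and, by Eq.~\eqref{eq:nosig}, $\Pr(l,j)=q_l\omega_j$. It thus couples $Z^\xi=-\log p_i$, $Y=-\log\omega_j$ and $T:=-\log q_l$. With $w_0:=n(r+\log|A|)$, we have
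\[
\Ex\,2^{W^\xi}\leq|R||X|\leq2^{w_0},\qquad
\Ex\,2^{T-W^\xi}=\tr\big[(\Phi^\xi)^2(\varphi^\xi_R\ox\1_X\ox\omega_K)^{-1}\big]\leq1,
\]
where the last step uses the operator inequality in Eq.~\eqref{eq:nosig}. Since $x_+\leq2^x$,
\begin{equation}\label{eq:moments}
\Ex(W^\xi-w_0)_+\leq1,\qquad\Ex(T-W^\xi)_+\leq1.
\end{equation}
As $T\geq0$, the first claim follows. For $\xi=\sigma$, the variable $T$ is distributed as a sum of $n$ independent copies of a bounded variable with mean $H(\sigma)$. So $\Ex|T-nH(\sigma)|=O(\sqrt n)$, and the second claim follows too.

Now take $\xi=\rho$ and $w=n(\bar r+3\delta)$. On the event $W^\rho\geq w$ we have $p_i\leq2^{-w}\omega_j$. Also
\[
|\langle\phi_i|l,x,j\rangle|^2\leq2\big|\bra{\phi_i}(\1-\widehat Q)\ket{l,x,j}\big|^2+2\big|\bra{\phi_i}\widehat Q\ket{l,x,j}\big|^2.
\]
Summing over the event and using $0\leq\widehat Q\leq\1$, we obtain
\[
\Pr\{W^\rho\geq w\}\leq2\tr\big[\Phi^\rho(\1-\widehat Q)\big]+2^{1-w}\tr\big[(\1_{RX}\ox\omega_K)\widehat Q\big].
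\]
The trace distance is at most the purified distance, so the first term is at most $2\epsilon+o(1)$ by Eq.~\eqref{eq:typical}. The second is at most $2^{1-n\delta}$ by Eq.~\eqref{eq:size}. With Eq.~\eqref{eq:moments}, this gives
\[
\Ex(W^\rho-n\bar r)_+\leq3\delta n+|w_0-n\bar r|\Pr\{W^\rho\geq w\}+1=3\delta n+o(n).
\]
The coupling does not depend on $\delta$, so we may let $\delta\to0$.
\end{IEEEproof}

\subsection{Completion of the Proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
For (a), consider any sequence of simulations allowed in $\Pp(\cN^{\ox n},nr,m)$, where $m=m_n$. It suffices to treat subsequences along which $m\epsilon/n$ is bounded, so we may assume that $\epsilon\to0$.

Bob's marginal has the form $\omega_K=\tau_{K_1}\ox\omega'$, where $\omega'$ has rank at most $2^m$. Hence $\widehat Y:=(Y-\log|K_1|)/m$ satisfies
\begin{equation}\label{eq:range}
\widehat Y\geq0,\qquad\Pr\{\widehat Y>1+c\}\leq2^{-cm}\quad\text{for all }c>0.
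\end{equation}
Fix $0<\vartheta<\pi$. Choose a bounded nondecreasing $C^2$ function $\eta$ on $\mathbb R$, with $\eta'$ and $\eta''$ bounded, such that
\[
\eta(y)=\tan\big(\vartheta(y-\tfrac12)\big)\quad\text{on a neighborhood of }[0,1].
\]
On this neighborhood $\eta'=\vartheta(1+\eta^2)$. Put $\zeta:=\Ex\,\eta(\widehat Y)^2$, which is bounded in $n$. By Eq.~\eqref{eq:range},
\begin{equation}\label{eq:riccati}
\Ex\,\eta'(\widehat Y)=\vartheta(1+\zeta)+o(1).
\end{equation}

Let $h(z):=\eta\big((z-\log|K_1|)/m\big)$. This function is nondecreasing, with $\|h'\|_\infty=O(1/m)$ and $\|h''\|_\infty=O(1/m^2)$. Therefore
\begin{align}
\Ex h(Z^\sigma)-\Ex h(Z^\rho)
&\geq\Ex\big[h(Y+nH(\sigma))-h(Y+n\bar r)\big]-o(n/m)\nonumber\\
&=\frac nm\Big(\big(J(\cN)-r\big)\vartheta(1+\zeta)+o(1)\Big).\label{eq:lower}
\end{align}
The inequality is by Lemma~\ref{lem:displace}. The equality is by Taylor's formula, $n/m\to0$, and Eqs.~\eqref{eq:gap} and~\eqref{eq:riccati}.

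The function $h^2$ also has Lipschitz constant $O(1/m)$, and $\Ex|W^\xi|=O(n)$. So $\Ex h(Z^\xi)^2=\zeta+o(1)$ for both inputs, and Lemma~\ref{lem:close} gives
\begin{equation}\label{eq:upper}
\Ex h(Z^\sigma)-\Ex h(Z^\rho)\leq2\epsilon\big(2\sqrt\zeta+o(1)\big)\leq2\epsilon\big(1+\zeta+o(1)\big).
\end{equation}
Comparing Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} yields $\liminf_nm\epsilon/n\geq\frac\vartheta2(J(\cN)-r)$. Letting $\vartheta\to\pi$ proves (a).

Part (b) follows from (a), the inequality $\Pp\leq\Ps$, and the upper bound of Section~\ref{sec:achievability}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:reliability}]
Theorem~\ref{thm:finite} with $m=\lfloor2^{n\kappa}\rfloor$, optimized over $s$, gives the lower bound. By Theorem~\ref{thm:law}(a), the error is eventually at least a positive constant times $n2^{-n\kappa}$. So $\Es(\cN,r,\kappa)\leq\kappa$, and Eq.~\eqref{eq:Eu} completes the upper bound. The two bounds agree if $E_l(r)=E_u(r)$ or $\kappa\leq E_l(r)$.
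\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ebits}(b) and (c)]
Now $\omega_K=\tau_K$, and we make no assumption on $\epsilon$. Fix $\delta>0$ with $3\delta<J(\cN)-r$. By H\"older's inequality and Eq.~\eqref{eq:size}, the Schmidt coefficients of $Q_0\ket{\Psi^\rho}$ have sum
\[
\big\|Q_0V_\cD(\Phi^\rho)^{1/2}\big\|_1\leq\big(\tr\widehat Q\big)^{1/2}\leq\big(|K|\,2^{n(\bar r+2\delta)}\big)^{1/2}.
\]
Let $\Pi_R$ project onto the eigenvalues of $\varphi_R^\sigma$ that are at most $2^{-n(H(\sigma)-\delta)}$. Then $\|(\1-\Pi_R)\ket{\Psi^\sigma}\|\to0$. By Eq.~\eqref{eq:nosig}, every Schmidt coefficient of $U\Pi_R\ket{\Psi^\sigma}$ is at most $\big(2^{-n(H(\sigma)-\delta)}/|K|\big)^{1/2}$. The duality of the trace norm and the operator norm, together with Eq.~\eqref{eq:gap}, gives
\[
\big|\bra{\Psi^\rho}Q_0U\ket{\Psi^\sigma}\big|\leq2^{-n(J(\cN)-r-3\delta)/2}+o(1)\to0.
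\]
Take $Q=Q_0$ in Eq.~\eqref{eq:test}. The ideal acceptance probability tends to $1$ by Eq.~\eqref{eq:typical}, and the simulated one tends to $\frac12$. So the fidelity on the input~\eqref{eq:cat} is at most $1/\sqrt2+o(1)$, which proves (b). Together with the upper bound of Section~\ref{sec:achievability}, it also proves (c).
\end{IEEEproof}

\section{Conclusion and Discussion}
\label{sec:discussion}
Channel simulation has two communication thresholds. Above $I(\cN)$, any superlinear number of suitably entangled qubits makes the error vanish. Above $J(\cN)$, linearly many ebits make it vanish exponentially. Strictly between the two, the optimal error has order $n/m$ whenever $n\ll m\leq2^{n\kappa}$ with $\kappa<E_l(r)$, by Theorems~\ref{thm:finite} and~\ref{thm:law}(a). At these rates, every protocol with a positive error exponent uses exponentially many qubits.

Several questions remain. For $r>J(\cN)$ we have shown that the exponent with $O(n)$ ebits is positive, but we have not determined it. The coefficient of $n/m$ is proved exact only for subexponential $m$; for exponential $m$, atypical branches may increase it. We have also not determined the limiting ebit-assisted error for $I(\cN)<r\leq\frac12(I(\cN)+J(\cN))$, where more than two values of the ebit consumption may be needed for one state of the environment.

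\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:covering}]
Choose $S_1,\ldots,S_L$ independently and uniformly from the $4^t$ Pauli operators, and put $b:=\sqrt{(4t+2)/L}$. For a Pauli operator $S\neq\1$ we have $S_jSS_j^*=\pm S$, with independent uniform signs. By Hoeffding's inequality, their average exceeds $b$ in absolute value with probability at most $2e^{-(2t+1)}$. Since $4^t\cdot2e^{-(2t+1)}<1$, we can fix a choice for which this happens for no $S\neq\1$.

Consider the linear map
\[
\cT(Y_{RC}):=\frac1L\sum_jS_jYS_j^*-(\tr_CY)\ox\tau_C.
\]
Its $1\to1$ norm is at most $2$. Expanding $Y$ in Pauli operators on $C$ shows that its $2\to2$ norm is at most $b$. The Riesz--Thorin theorem for Schatten classes gives
\[
\|\cT(Y)\|_\alpha^\alpha\leq2^{1-s}b^{2s}\|Y\|_\alpha^\alpha.
\]
Restrict $R$ to $\supp\theta_R$. Put $\xi:=\theta_R\ox\tau_C$ and $D:=\xi^{-u/2}\cT(\theta)\xi^{-u/2}$. Since $\cT$ commutes with multiplication by operators on $R$,
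\[
\|D\|_\alpha^\alpha\leq2b^{2s}\big(2^{ut}\|\theta\|_\theta\big)^\alpha.
\]

It remains to show that $P^2(\xi+\cT(\theta),\xi)\leq\|D\|_\alpha^\alpha$. Some measurement preserves the fidelity of these two states~\cite{FuchsCaves}. Let $q$ and $p>0$ be its outcome distributions on $\xi+\cT(\theta)$ and $\xi$. For $x\geq-1$ we have $(\sqrt{1+x}-1)^2\leq\min\{|x|,x^2\}\leq|x|^\alpha$. Hence
\[
P^2\leq2(1-F)=\sum_y(\sqrt{q_y}-\sqrt{p_y})^2\leq\sum_yp_y^{-s}|q_y-p_y|^\alpha.
\]
The positive operator $\xi^{u/2}|D|\xi^{u/2}$ dominates $\pm\cT(\theta)$, so its outcome weights $q'_y$ satisfy $q'_y\geq|q_y-p_y|$. Data processing for the sandwiched divergence~\cite{Beigi,FrankLieb}, applied to this operator and $\xi$, gives $\sum_yp_y^{-s}(q'_y)^\alpha\leq\|D\|_\alpha^\alpha$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:criterion}]
The space $\mathcal S:=\operatorname{span}\{N_i^*N_j\}$ is the range of the adjoint map $(\cN^c)^*$. It contains $\1$, is closed under adjoints, and has orthogonal complement $\ker\cN^c$.

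Suppose that $\log\rho_*\notin\mathcal S$. Then there is a traceless Hermitian $Y\in\ker\cN^c$ with $\tr Y\log\rho_*<0$. For small $y>0$, the state $\sigma=\rho_*+yY$ has the same environment state as $\rho_*$ and a larger entropy. So
\[
J(\cN)\geq H(B)_{\rho_*}+H(B|E)_\sigma>I(\cN).
\]

Suppose instead that $\log\rho_*\in\mathcal S$. Restrict $B$ and $E$ to the supports of $\cN(\1)$ and $\cN^c(\1)$, so that all the entropies are differentiable at $\rho_*$. Up to a multiple of $\1$, the gradient of $H(B|E)$ there is
\[
\Gamma=-\log\rho_*+(\cN^c)^*\big(\log\cN^c(\rho_*)\big)\in\mathcal S.
\]
Since $\rho_*$ is an interior maximizer of $H(B)+H(B|E)$, the gradient of $H(B)$ is $-\Gamma$, again up to a multiple of $\1$. By concavity,
\[
H(B)_\rho+H(B|E)_\sigma\leq I(\cN)+\tr\Gamma(\sigma-\rho).
\]
The last term vanishes when $\cN^c(\rho)=\cN^c(\sigma)$.
\end{IEEEproof}

\medskip
\begin{example}\label{ex:gap}
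For a covariant channel, averaging $\rho$ and $\sigma$ over the symmetry group preserves the constraint in Eq.~\eqref{eq:J}. By concavity it does not decrease the objective. So both $I$ and $J$ can be computed on invariant inputs. We write $h_2$ for the binary entropy.

(i) \emph{An unsharp spin-$1$ measurement.} Let $M_1=\operatorname{diag}(0,\frac12,1)$, $M_0=\1-M_1$, and
\[
\cN(\rho)=\sum_{x=0}^1\proj x\ox\sqrt{M_x}\,\rho\sqrt{M_x}.
\]
The channel is covariant under diagonal unitaries and the reversal of the basis. The invariant inputs are $\operatorname{diag}(\frac{1-p}2,p,\frac{1-p}2)$. All of them give a maximally mixed environment, with $H(B)=h_2(p)+1$ and $H(B|E)=h_2(p)-p$. Hence
\[
I(\cN)=\log(3+2\sqrt2)<\log6=J(\cN).
\]

(ii) \emph{A channel of the clueless Eve type}~\cite{BDHSW}. Let $V\ket0=d^{-1/2}\sum_{i=1}^d\ket i_B\ket i_E$, and $V\ket i=\ket0_B\ket i_E$ for $1\leq i\leq d$. The channel is covariant under the unitary group of $\operatorname{span}\{\ket1,\ldots,\ket d\}$. The invariant input with weight $p$ on $\ket0$ gives a maximally mixed environment, with $H(B)=h_2(p)+p\log d$ and $H(B|E)=h_2(p)-p\log d$. Hence
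\[
I(\cN)=2,\qquad J(\cN)=\log\frac{(d+1)^2}{d}.
\]

(iii) \emph{A gap below the critical rate.} Take the tensor product of the channel in (i) with a qubit depolarizing channel whose parameter lies in $(0,1)$. The quantities $I$ and $I_2$ are additive~\cite{GuptaWilde}, and product inputs show that $J$ is superadditive. The first factor thus gives $J>I$. The second gives $I_2>I$, because its Choi state has full rank and a non-flat spectrum. Finally, $R_{\rm critical}\geq I_2$ by the convexity of $s\mapsto sI_{1+s}$~\cite{LiYao}. So $I<\min\{J,R_{\rm critical}\}$ for the product channel.
\end{example}

\end{document}
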